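\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.2cm,right=2.2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\mathcal{K}_L}
\newcommand{\Mq}{\mathcal{M}_1^q}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newtheorem{asu}[thm]{Standing Assumption}

\title[The Conservatism of Robust Markov Decision Problems]{Sharp Bounds on the Conservatism of Wasserstein-Robust Markov Decision Problems with Lipschitz Dynamics}
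\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare the value of a robust Markov decision problem, whose ambiguity sets are $q$-Wasserstein balls of radius $\varepsilon$, with the smallest value produced by an $L$-Lipschitz transition kernel inside these balls. For convex state and action spaces and a Lipschitz center, the difference is at most of order $\varepsilon(\sqrt m/L)^{q/(2q-1)}$, where $m$ is the dimension of the action space. This order is optimal and does not involve the dimension of the state space. An agent who commits to a deterministic stationary policy gains at most order $\varepsilon/L$ from knowing that the kernel is $L$-Lipschitz. In high dimensions, almost the entire difference between the robust and the non-robust value can be due to kernels that are not $L$-Lipschitz.

\medskip
\noindent\textbf{Keywords:} Markov Decision Process, Wasserstein Uncertainty, Non-Rectangular Ambiguity, Lipschitz Kernel
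\end{abstract}

\maketitle

\section{Introduction}

In a Markov decision problem, an agent steers a Markov chain so as to maximize her expected discounted reward. If she only has an estimate of the transition kernel, she may protect herself by optimizing against an adversary who can replace the estimate by any law within Wasserstein distance $\varepsilon$. The adversary makes this choice separately at each state-action pair. This property is called rectangularity, and it makes the robust problem accessible to dynamic programming. See \cite{iyengar}, \cite{nilim}, \cite{wkr} for finite spaces and \cite{nss} for the framework used here.

Neufeld and Sester \cite[Theorem 3.1]{ns} compare the robust value $V$ with the value $V^{\rm true}$ under a true kernel that lies in the balls and is $L$-Lipschitz. For an $L_r$-Lipschitz reward and a discount factor $\alpha$ with $\alpha L<1$, they obtain the dimension-free estimate
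\begin{equation}\label{eq_ns}
0\le V^{\rm true}-V\le \frac{2L_r\varepsilon(1+\alpha)}{(1-\alpha)(1-\alpha L)} .
\end{equation}
Here the true kernel is assumed to be Lipschitz, while the adversary is not. An agent who believes the assumption therefore guards against kernels which she knows cannot occur.

Our goal is to determine how much this costs. Let $V_L$ be the infimum of the values of all $L$-Lipschitz kernels inside the balls. Then $V_L-V$ is the largest quantity that can replace the $0$ in \eqref{eq_ns}. We ask how large it can be, and whether it is dimension-free as well.

The Lipschitz condition couples different state-action pairs, so the question concerns non-rectangular ambiguity. On finite spaces, policy evaluation under such ambiguity is NP-hard, and rectangular relaxations give conservative bounds \cite{wkr}. Tractable forms of coupling are introduced in \cite{goyal} and \cite{mannor}. The authors of \cite{lks} bound the error of an approximate policy evaluation in terms of a degree of non-rectangularity and a distribution mismatch coefficient, again on finite spaces. For Wasserstein balls on general spaces, \cite[Theorem 1]{wb} gives Lipschitz regularity of the robust value function, which is a different matter from the regularity of nearly worst-case kernels. In one period, \cite{kns} uses a density argument to restrict the adversary to neural networks. Trade-offs between accuracy and Lipschitz constant are studied in \cite{emmz} for randomized selection among finitely many options, and in \cite{begun} and \cite{naor} for approximate extension of maps from nets. We know of no earlier estimate of $V_L-V$ that improves as $L$ grows.

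Theorems~\ref{thm_upper} and~\ref{thm_lower} show that, for balls of order $q$, the largest possible value of $V_L-V$ has order
\[
\frac{L_r\varepsilon}{1-\alpha}\,\min\Big\{1,\Big(\frac{\sqrt m}{L}\Big)^{q/(2q-1)}\Big\}.
\]
It \emph{depends on the dimension $m$ of the action space, but not on the dimension of the state space}. The latter enters only if one kernel has to serve all initial states. Against a deterministic stationary policy the rate is $1/L$, for every $q$ and in all dimensions.

Section~\ref{sec_setting} fixes the setting, Section~\ref{sec_main} states the results, and Section~\ref{sec_proofs} contains the auxiliary results and the proofs.

\section{Setting}\label{sec_setting}

\subsection{Setting}
Fix $q\in\N$, $\varepsilon>0$ and $\alpha\in(0,1)$. Let $\X\subseteq\R^d$ be the state space and $A\subseteq\R^m$ the action space, where $d,m\in\N$. We write $\|\cdot\|$ for the Euclidean norm and put $|s|:=\|x\|+\|a\|$ for $s=(x,a)$. Distances in $S:=\X\times A$ are measured with $|\cdot|$. The norms of $L^q$ and $\ell^q$ are both denoted by $\|\cdot\|_q$.

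The set $\Mq(\X)$ of probability measures on $\X$ with finite $q$-th moment carries the Wasserstein distance
\[
W_q(\mu,\nu):=\inf\big\{\|X-Y\|_q \,:\, X\sim\mu,\ Y\sim\nu\big\}.
\]
We use freely that optimal couplings exist, that couplings with a common marginal can be glued, and that $W_q^q$ is jointly convex under mixtures \cite[Chapter 1, Theorems 4.1 and 4.8]{villani}. Given a center $\hP:S\to\Mq(\X)$, the ambiguity sets are
\[
\mathcal P(s):=\big\{\nu\in\Mq(\X)\,:\,W_q(\nu,\hP(s))\le\varepsilon\big\},\qquad s\in S.
\]
They are closed under mixtures.

A policy is a sequence $\ab=(a_t)_{t\ge0}$ of Borel maps $\X\to A$. It is \emph{stationary} if all $a_t$ coincide. For a sequence $(\PP_t)_{t\ge0}$ of Borel kernels $S\to\Mq(\X)$, let
\[
J(x,\ab,(\PP_t)):=\E\Big[\sum_{t=0}^\infty\alpha^t r(X_t,a_t(X_t),X_{t+1})\Big].
\]
Here $r:S\times\X\to\R$ is the reward, and $(X_t)$ is the Markov chain with $X_0=x$ and transition laws $\PP_t(X_t,a_t(X_t))$. We write $J(x,\ab,\PP)$ if $\PP_t=\PP$ for all $t$.

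\subsection{Problem Formulation and Standing Assumptions}

\begin{asu}[The spaces]\label{asu_1}
The set $\X$ is nonempty, closed and convex. The set $A$ is nonempty, compact and convex.
\end{asu}

\begin{asu}[The reward]\label{asu_2}
The function $r$ is bounded, and there is $L_r>0$ such that $|r(s,y)-r(s',y')|\le L_r(|s-s'|+\|y-y'\|)$ for all $s,s'\in S$ and $y,y'\in\X$.
\end{asu}

\begin{asu}[The center]\label{asu_3}
The map $\hP:S\to(\Mq(\X),W_q)$ is $\hL$-Lipschitz for some $0\le\hL<1/\alpha$.
\end{asu}

The robust value function is
\[
V(x):=\sup_{\ab}\ \inf\big\{J(x,\ab,(\PP_t))\,:\,\PP_t(s)\in\mathcal P(s)\text{ for all }t,s\big\}.
\]
The non-robust value function of a kernel $\PP$ is $V^{\PP}(x):=\sup_\ab J(x,\ab,\PP)$. For $L>0$ with $L\ge\hL$, the candidates for the true kernel form the set
\[
\KL:=\big\{\PP:S\to(\Mq(\X),W_q)\,:\,\PP\text{ is $L$-Lipschitz and }\PP(s)\in\mathcal P(s)\text{ for all }s\big\},
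\]
which contains $\hP$. We do not require $\alpha L<1$. We study
\[
V_L(x):=\inf_{\PP\in\KL}V^\PP(x)
\qquad\text{and}\qquad
V_L^{\rm st}(x):=\sup_{\ab\text{ stationary}}\ \inf_{\PP\in\KL}J(x,\ab,\PP).
\]
The first is the best lower bound on the true value. The second is what a deterministic stationary policy can guarantee.

We use the dynamic programming principle \cite[Theorem 2.7]{nss}, see also \cite[Lemma 4.4]{ns}, in the following form. The operator
\begin{equation}\label{eq_dpp}
\mathcal Tv(x):=\max_{a\in A}\inf_{\nu\in\mathcal P(x,a)}\int_\X\big(r(x,a,y)+\alpha v(y)\big)\,\nu(\mathrm dy)
\end{equation}
is a contraction on the bounded continuous functions, its fixed point is $V$, and some stationary policy attains $V$. For $\PP\in\KL$, the same holds for $V^\PP$ with $\mathcal P(x,a)$ replaced by $\{\PP(x,a)\}$. In particular,
\[
V\le V_L^{\rm st}\le V_L\le V^{\hP}.
\]
Finally, we abbreviate
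\[
\theta:=\frac q{2q-1},\qquad \Lambda:=1+\hL,\qquad K:=\frac{L_r(1+\alpha)}{1-\alpha\hL},\qquad B:=\frac{K\varepsilon}{1-\alpha}.
\]
The number $B$ is the bound on $V^{\hP}-V$ from \cite[Theorem 3.1(ii)]{ns}, with the series summed.

\section{Main Results}\label{sec_main}

\begin{thm}\label{thm_upper}
There is a universal constant $C$ such that the following holds under Assumptions~\ref{asu_1}--\ref{asu_3}, for every $L>0$ with $L\ge\hL$.
\begin{itemize}
\item[(i)] For every $x_0\in\X$,
\[
0\le V_L(x_0)-V(x_0)\le B\min\Big\{1,\ C\Big(\frac{q\Lambda\sqrt m}{L}\Big)^{\theta}\Big\}.
\]
\item[(ii)] There is a single kernel $\PP\in\KL$ with
\[
\sup_{x\in\X}\big(V^\PP(x)-V(x)\big)\le B\min\Big\{1,\ C\Big(\frac{q\Lambda\sqrt{d+m}}{L}\Big)^{\theta}\Big\}.
\]
\item[(iii)] For every $x_0\in\X$,
\[
0\le V_L^{\rm st}(x_0)-V(x_0)\le B\min\Big\{1,\ \frac{C\Lambda}{L}\Big\}.
\]
\end{itemize}
\end{thm}

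All three rates are attained, even by a constant center.

\begin{thm}\label{thm_lower}
There is a universal constant $c>0$ with the following property. Let $q\in\N$, $\alpha\in(0,1)$ and $\varepsilon,L_r,L>0$. In each case below there is a problem with $\X=\R^d$ and $\hP\equiv\delta_0$ which satisfies Assumptions~\ref{asu_1}--\ref{asu_3} and the stated inequality.
\begin{itemize}
\item[(i)] For any $d=m\in\N$, at every $x\in\X$,
\[
V_L(x)-V(x)\ge c\,\frac{L_r\varepsilon}{1-\alpha}\min\Big\{1,\Big(\frac{\sqrt m}{L}\Big)^\theta\Big\}.
\]
\item[(ii)] For any $d\in\N$, with $A=\{0\}$,
\[
\inf_{\PP\in\KL}\ \sup_{x\in\X}\big(V^\PP(x)-V(x)\big)\ge c\,L_r\varepsilon\min\Big\{1,\Big(\frac{\sqrt d}{L}\Big)^\theta\Big\}.
\]
\item[(iii)] For $d=1$ and $A=\{0\}$, at some $x_0\in\X$,
\[
V_L^{\rm st}(x_0)-V(x_0)\ge c\,\alpha^3\frac{L_r\varepsilon}{1-\alpha}\min\Big\{1,\frac1L\Big\}.
\]
\item[(iv)] For any $\tau\in(0,1)$ and all sufficiently large $d=m$, at every $x\in\X$,
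\[
V^{\hP}(x)-V(x)=\frac{L_r\varepsilon}{1-\alpha},\qquad\text{whereas}\qquad V^{\hP}(x)-V_L(x)\le\tau\,\frac{L_r\varepsilon}{1-\alpha}.
\]
\end{itemize}
In (i) and (iv) the agent can secure the asserted lower bound on $V_L$ without knowing $\PP\in\KL$, by drawing her actions independently from one fixed distribution.
\end{thm}

For fixed $q$ and, say, $\hL\le1/2$, parts (i) of the two theorems match up to a constant factor, uniformly in $\varepsilon,\alpha,L_r,L$ and $m$. Parts (ii) match for fixed $\alpha$ and $d\ge m$, and parts (iii) match for $\alpha\ge1/2$. We do not claim that the dependence on $q$ or $\hL$ is optimal.

Theorem~\ref{thm_lower} applies in particular to the range $L<1/\alpha$ of \eqref{eq_ns}. In part (iv), the robust value lies at least $B/2$ below the nominal value, although no admissible true kernel lowers the value by more than $\tau B$. Comparing Theorem~\ref{thm_lower}(i) with Theorem~\ref{thm_upper}(iii) also shows that randomized actions can profit from the Lipschitz assumption by a larger order than any deterministic stationary policy.

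\begin{rem}
For $q\ge2$, the convexity of $\X$ cannot simply be dropped. Take $\X=\{-1,0,1\}$, $A=[-1,1]$, $\hP\equiv\delta_0$, $\varepsilon=1$ and $r(x,a,y)=ay+|a|$. Then $V=0$. On this space $W_q^q$ dominates the total variation distance. A $W_q$-Lipschitz kernel is thus H\"older continuous of order $q>1$ in total variation, and hence constant in $a$. One of the actions $\pm1$ then earns at least $1$ in expectation. So $V_L=V^{\hP}=1/(1-\alpha)$ for every $L$.
\end{rem}

\begin{exa}[A jump in the worst case]
For $d=m=1$ and $\varepsilon=L_r=1$, the reward used in Theorem~\ref{thm_lower}(i) is
\[
r(x,a,y)=-\min\{1,\,|a/2+y|-|a/2|\}.
\]
The worst-case law jumps from $\delta_{-1}$ to $\delta_1$ at $a=0$. Informally, a kernel that gives away at most $\eta$ must make this switch within an interval of actions of length about $\eta$, and only a mass of about $\eta$ may be in transit at any time. This mass moves with speed $\eta^{-2}$. Hence $L\approx\eta^{1/q}\eta^{-2}$, that is, $\eta\approx L^{-\theta}$. Lemma~\ref{lem_onestep} makes this rigorous in every dimension.
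\end{exa}

\section{Proof of the main results}\label{sec_proofs}

For the upper bounds we pick nearly worst-case laws on a net and mix them with a partition of unity. For $q>1$, such a mixture need not be $W_q$-Lipschitz, so we spread a small mass along paths joining the laws. To avoid the dimension $d$, we place all these paths on a graph in $\X$ along which a partition of unity needs only two functions at a time. The chain never leaves this graph. For the lower bounds we apply the divergence theorem to the adversary's response.

\subsection{Auxiliary Results}

For $s\in S$ and $\nu\in\mathcal P(s)$ put
\[
F(s,y):=r(s,y)+\alpha V(y),\qquad Q(s):=\inf_{\mu\in\mathcal P(s)}\int F(s,\cdot)\D\mu,\qquad D(s,\nu):=\int F(s,\cdot)\D\nu-Q(s).
\]
Thus $V(x)=\max_aQ(x,a)$, and $D(s,\nu)\ge0$ measures how far $\nu$ is from being a worst case. The first lemma uses standard arguments, compare \cite{hinderer} and \cite{ns}.

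\begin{lem}\label{lem_basic}
\begin{itemize}
\item[(i)] The function $F$ is $L_r$-Lipschitz in $s$ and $K$-Lipschitz in $y$, and $Q$ is $K\Lambda$-Lipschitz. Moreover, $D(s,\hP(s))\le K\varepsilon$, and $D(s,\nu)\le2K\varepsilon$ for all $\nu\in\mathcal P(s)$.
\item[(ii)] Let $\PP\in\KL$ and let $E\subseteq\X$ be a Borel set. If $\PP(s)(E)=1$ and $D(s,\PP(s))\le\kappa$ for all $s\in E\times A$, then $V^\PP-V\le\kappa/(1-\alpha)$ on $E$. If the two conditions hold for all $s=(x,a(x))$ with $x\in E$, where $\ab=(a,a,\dots)$ is a stationary policy, then $J(\cdot,\ab,\PP)-V\le\kappa/(1-\alpha)$ on $E$.
\end{itemize}
In particular, $V^{\hP}-V\le B$.
\end{lem}

\begin{proof}
(i) Let $K':=L_r+K\hL$. Then $K'\le K\Lambda$ and $L_r+\alpha K'=K$. If $v$ is bounded and $K'$-Lipschitz, then $r(s,\cdot)+\alpha v$ is therefore $K$-Lipschitz.

Given $s,s'\in S$ and $\nu\in\mathcal P(s)$, take $X\sim\hP(s)$, $X'\sim\hP(s')$ and $Y\sim\nu$ with $\|X-X'\|_q\le\hL|s-s'|$ and $\|X-Y\|_q\le\varepsilon$. Let $Y'$ be the metric projection of $Y+X'-X$ onto $\X$. Then $\|Y'-X'\|\le\|Y-X\|$, so the law of $Y'$ lies in $\mathcal P(s')$. Also $\|Y'-Y\|\le\|X'-X\|$. Hence the infimum in \eqref{eq_dpp} is $K'$-Lipschitz in $(x,a)$, and $\mathcal Tv$ is $K'$-Lipschitz. Iterating from $v=0$ shows that $V$, and then $Q$, is $K'$-Lipschitz. The bounds on $D$ follow from $W_1\le W_q$.

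(ii) For $x\in E$, the Bellman equation gives
\[
V^\PP(x)=\max_{a\in A}\Big(Q(x,a)+D\big((x,a),\PP(x,a)\big)+\alpha\int(V^\PP-V)\D\PP(x,a)\Big)\le V(x)+\kappa+\alpha\sup_E(V^\PP-V).
\]
Take the supremum over $x\in E$. For a stationary policy, replace the maximum by the value at $a(x)$.
\end{proof}

A set is \emph{$\delta$-separated} if distinct points have distance at least $\delta$. Such a set has finitely many points in each bounded set. If it is maximal in a set $E$, then every point of $E$ is within distance $\delta$ of it. The graph in the next lemma is a variant, with a margin, of the Gabriel graph \cite{gabriel}.

\begin{lem}\label{lem_graph}
Let $Z$ be a maximal $\delta$-separated subset of $\X$. There is a Borel set $\Gamma$ with $Z\subseteq\Gamma\subseteq\X$ and the following properties.
\begin{itemize}
\item[(i)] Any $z,z'\in Z$ are joined by a $36\|z-z'\|$-Lipschitz path $c_{zz'}:[0,1]\to\Gamma$ with
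\[
\|c_{zz'}(u)-(1-u)z-uz'\|\le20\delta,\qquad u\in[0,1].
\]
\item[(ii)] There are functions $\psi_z:\X\to[0,1]$, $z\in Z$, such that at most two of them are positive at any point, $\psi_z(x)>0$ implies $\|x-z\|\le2\delta$, and
\[
\sum_{z\in Z}|\psi_z(x)-\psi_z(x')|\le\frac{320}{\delta}\|x-x'\|.
\]
The function $\chi:=\max_z\psi_z$ is $(40/\delta)$-Lipschitz and equals $1$ on $\Gamma$.
\end{itemize}
\end{lem}

\begin{proof}
Give distinct points $z,z'\in Z$ the weight
\[
\omega(z,z'):=\|z-z'\|^2-\delta^2/2\ \ge\ \delta\|z-z'\|/2 .
\]
Call $\{z,z'\}$ an \emph{edge} if $\omega(z,z')\le\omega(z,y)+\omega(y,z')$ for all $y\in Z\setminus\{z,z'\}$, that is, if
\begin{equation}\label{eq_edge}
\|y-z\|^2+\|y-z'\|^2\ge\|z-z'\|^2+\delta^2/2
\end{equation}
for all such $y$. Let $\Gamma$ be the union of $Z$ and the segments spanned by the edges.

(i) For $z=z'$ take the constant path. Suppose next that $0<\|z-z'\|\le3\delta$. Consider chains in $Z$ from $z$ to $z'$ whose consecutive points are distinct. The direct link has weight at most $9\delta^2$. Every chain of total weight at most $9\delta^2$ has length at most $18\delta$, and there are finitely many such chains. A chain of minimal weight consists of edges, since otherwise inserting a point would lower its weight. So $z$ and $z'$ are joined in $\Gamma$ by a path of length at most $18\delta$.

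For general $z\ne z'$, let $n:=\lceil\|z-z'\|/\delta\rceil\le2\|z-z'\|/\delta$. Choose $z_i\in Z$ within distance $\delta$ of $z+\frac in(z'-z)$, with $z_0=z$ and $z_n=z'$. Then $\|z_i-z_{i+1}\|\le3\delta$. On $[\frac in,\frac{i+1}n]$, run through the above path from $z_i$ to $z_{i+1}$ at constant speed. The speed is at most $18\delta n\le36\|z-z'\|$, and the distance from $(1-u)z+uz'$ is at most $18\delta+2\delta$.

(ii) Let $x=(1-u)z+uz'$ lie on an edge of length $\ell$, where we may assume $u\le1/2$. For $y\in Z\setminus\{z,z'\}$, inequality \eqref{eq_edge} and $\|y-z\|\ge\delta$ give
\begin{align*}
\|x-y\|^2&=(1-u)\|y-z\|^2+u\|y-z'\|^2-u(1-u)\ell^2\\
&\ge(1-2u)\delta^2+u(\ell^2+\delta^2/2)-u(1-u)\ell^2\\
&=\|x-z\|^2+(1-3u/2)\delta^2\ \ge\ \dist(x,Z)^2+\delta^2/4 .
\end{align*}
Put $g_y(x):=\|x-y\|-\dist(x,Z)$. Since $\dist(x,Z)\le\delta$, we obtain $g_y(x)\ge\delta/10$. Hence for each $x\in\Gamma$, at most two points $y\in Z$ satisfy $g_y(x)<\delta/10$; for $x\in Z$ this is clear. Each $g_y$ is $2$-Lipschitz. So if $\dist(x,\Gamma)<\delta/40$, then at most two points satisfy $g_y(x)<\delta/20$. Define
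\[
\psi_z(x):=\big(1-40\dist(x,\Gamma)/\delta\big)_+\,\big(1-20g_z(x)/\delta\big)_+ .
\]
Each $\psi_z$ is $(80/\delta)$-Lipschitz, and at most two are positive at any point. Their maximum is the first factor, because $\min_zg_z=0$. All claims follow.
\end{proof}

The next lemma is the familiar construction of a partition of unity by smoothing, compare \cite{begun} and \cite{leenaor}, written for the $q$-th roots of the weights.

\begin{lem}\label{lem_partition}
Let $(e_i)_{i\in I}$ be a maximal $\delta$-separated subset of a nonempty set $E\subseteq\R^n$. There is a $(6\sqrt n/\delta)$-Lipschitz map $p:E\to\ell^q(I)$ such that $p_i\ge0$, $\|p\|_q=1$, and $p_i(a)>0$ implies $\|a-e_i\|\le3\delta$.
\end{lem}

\begin{proof}
Let $G$ be a standard Gaussian vector in $\R^n$, let $\sigma:=\delta/(2\sqrt n)$, and let $\varphi$ be the density of $\sigma G$. The function $g(\xi):=\varphi(\xi)^{1/q}(1-\|\xi\|/\delta)_+$ satisfies $\|g\|_q\ge1-\sigma\E\|G\|/\delta\ge1/2$. Since $\|G_1\|_q\le q$, its derivative in any unit direction has $L^q$-norm at most
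\[
\frac{\|G_1\|_q}{q\sigma}+\frac1\delta\le\frac{3\sqrt n}{\delta}.
\]
Partition $\R^n$ into Borel cells $E_i$ on which $e_i$ is a nearest point of the net, and set
\[
p_i(a):=\|g(\cdot-a)\|_{L^q(E_i)}\big/\|g\|_q .
\]
Then $\|p(a)\|_q=1$ and
\[
\|p(a)-p(a')\|_q\le2\|g(\cdot-a)-g(\cdot-a')\|_q\le6\sqrt n\,\|a-a'\|/\delta .
\]
If $p_i(a)>0$, then some $\xi\in E_i$ has $\|\xi-a\|<\delta$, and therefore $\|\xi-e_i\|\le2\delta$.
\end{proof}

For $\eta\in(0,1)$ and a continuous path $\gamma:[0,1]\to\Mq(\X)$, define the mixture
\[
[\gamma]_\eta:=\frac{1-\eta}2\big(\gamma(0)+\gamma(1)\big)+\eta\int_0^1\gamma(u)\D u .
\]
It does not change when the path is reversed.

\begin{lem}\label{lem_star}
Let $\gamma_j:[0,1]\to\Mq(\X)$ be finitely many $R$-Lipschitz paths with a common starting point. If $w,w'$ are nonnegative vectors with $\|w\|_q=\|w'\|_q=1$, then
\[
W_q\Big(\sum_jw_j^q[\gamma_j]_\eta,\ \sum_j(w'_j)^q[\gamma_j]_\eta\Big)\le2qR\,\eta^{1/q-1}\|w-w'\|_q .
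\]
\end{lem}

\begin{proof}
Let $h$ equal $1$ on $[0,\frac{1-\eta}2]$, vanish on $[\frac{1+\eta}2,\infty)$, and be affine in between. For $t>0$ put $H_v(t):=h(t/v^q)$ if $v>0$, and $H_0(t):=0$. A change of variables gives
\[
\int_0^\infty|\partial_vH_v(t)|^q\D t=q^q\int_0^\infty|th'(t)|^q\D t\le q^q\eta^{1-q}.
\]
By Minkowski's integral inequality,
\begin{equation}\label{eq_H}
\|H_v-H_{v'}\|_q\le q\,\eta^{1/q-1}|v-v'| .
\end{equation}
The set $\Omega:=\{(j,t):0<t<w_j^q\}$ is a probability space under the product of counting and Lebesgue measure. The first mixture in the statement is the average of $\gamma_j(H_{w_j}(t))$ over $\Omega$. Define $\Omega'$ from $w'$ in the same way. Couple the two spaces by the identity on $\Omega\cap\Omega'$, and arbitrarily between $\Omega\setminus\Omega'$ and $\Omega'\setminus\Omega$.

Write $f(j,t):=|H_{w_j}(t)-H_{w'_j}(t)|$. On $\Omega\cap\Omega'$, the two coupled laws are within distance $Rf(j,t)$. If $(j,t)\in\Omega\setminus\Omega'$ is coupled with $(k,t')\in\Omega'\setminus\Omega$, then $H_{w'_j}(t)=H_{w_k}(t')=0$. Passing through the common starting point bounds the distance by $R(f(j,t)+f(k,t'))$. By convexity, the $q$-th power of the distance between the mixtures is at most $2^{q-1}R^q\sum_j\|H_{w_j}-H_{w_j'}\|_q^q$. Now apply \eqref{eq_H}.
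\end{proof}

For the next two lemmas, fix $x_0\in\X$ and
\begin{equation}\label{eq_scales}
0<\eta\le1/25,\qquad\delta:=\eta\varepsilon/\Lambda .
\end{equation}
Let $Z\ni x_0$ be a maximal $\delta$-separated subset of $\X$, and let $\Gamma$ be given by Lemma~\ref{lem_graph}. Let $(s_j)_{j\in I}$, where $0\notin I$, be a family in $S$ with finitely many members in each bounded set. An index $j$ is \emph{near} $s\in S$ if $j=0$ or $|s-s_j|\le6\delta$.

\begin{lem}\label{lem_paths}
There are laws $\nu_j\in\mathcal P(s_j)$, $j\in I$, with $\nu_j(Z)=1$ and $D(s_j,\nu_j)\le23\eta K\varepsilon$, such that the following holds. For all $s\in S$ and all $j,k$ near $s$, there is a path $\gamma_{jk}^s:[0,1]\to\mathcal P(s)$ from $\nu_j$ to $\nu_k$, where $\nu_0$ stands for $\hP(s)$, and
\begin{itemize}
\item[(i)] $\gamma^s_{jk}(u)$ is $\hL$-Lipschitz in $s$ and $72\varepsilon$-Lipschitz in $u$; if $j=0$ or $k=0$, it is $2\varepsilon$-Lipschitz in $u$;
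\item[(ii)] $\gamma^s_{jk}(u)$ is concentrated on $\Gamma$ if $j,k\ne0$.
\end{itemize}
\end{lem}

\begin{proof}
Put $\varepsilon':=(1-20\eta)\varepsilon=\varepsilon-20\Lambda\delta$. Take $X\sim\hP(s_j)$ and an $\X$-valued $Y$ with $\|X-Y\|_q\le\varepsilon$ whose law $\nu$ satisfies $D(s_j,\nu)\le\eta K\varepsilon$. Let $Y_j$ be a point of $Z$ nearest to $Y+21\eta(X-Y)\in\X$, chosen measurably, and let $\nu_j$ be its law. Since $\delta\le\eta\varepsilon$, we have $\|Y_j-X\|_q\le\varepsilon'$ and $\|Y_j-Y\|_q\le22\eta\varepsilon$. This gives the bound on $D(s_j,\nu_j)$.

Let $j,k\ne0$ be near $s$, so that $|s_j-s_k|\le12\delta$. Independently of $s$, choose a coupling $(X,Y_j,Y_k)$ of $\hP(s_j),\nu_j,\nu_k$ with
\[
\|Y_j-X\|_q\le\varepsilon',\qquad\|Y_k-X\|_q\le\varepsilon'+12\hL\delta .
\]
Let $\gamma_{jk}^s(u)$ be the law of $c_{Y_jY_k}(u)$. It is concentrated on $\Gamma$ and does not depend on $s$. It is $72\varepsilon$-Lipschitz in $u$ because $\|Y_j-Y_k\|_q\le2\varepsilon$. By Lemma~\ref{lem_graph}(i), its distance from $\hP(s)$ is at most
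\[
20\delta+(\varepsilon'+12\hL\delta)+6\hL\delta\le\varepsilon .
\]

For $j\neq0$ near $s$, put $\gamma_{0j}^s(u):=\hP((1-2u)s+2us_j)$ if $u\le1/2$. If $u\ge1/2$, let $\gamma_{0j}^s(u)$ be the law of $X+(2u-1)(Y_j-X)$. This is $\hL$-Lipschitz in $s$. Its speed in $u$ is at most $\max\{12\hL\delta,2\varepsilon'\}\le2\varepsilon$, and its distance from $\hP(s)$ is at most $6\hL\delta+\varepsilon'\le\varepsilon$. Finally, let $\gamma^s_{j0}$ be the reversed path, and let $\gamma_{00}^s\equiv\hP(s)$.
\end{proof}

\begin{lem}\label{lem_glue}
Let $\beta\ge1$ and let $w:S\to\ell^q(\{0\}\cup I)$ be $(\beta/\delta)$-Lipschitz, with $w_j\ge0$ and $\|w\|_q=1$. Suppose that $w_j(s)>0$ implies $|s-s_j|\le5\delta$ for $j\in I$. Then there is a kernel $\PP$ with $\PP(s)\in\mathcal P(s)$ for all $s$ and with Lipschitz constant at most $289\,q\beta\Lambda\,\eta^{-1/\theta}$, such that
\[
w_0(s)=0\quad\Longrightarrow\quad\PP(s)(\Gamma)=1\ \text{ and }\ D(s,\PP(s))\le35\eta K\varepsilon .
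\]
\end{lem}

\begin{proof}
Define the finite mixture
\[
\PP(s):=\sum_{j,k\text{ near }s}w_j(s)^q\,w_k(s)^q\,[\gamma_{jk}^s]_\eta\ \in\ \mathcal P(s).
\]
Let $|s-s'|\le\delta$. Every index with positive weight at $s$ or $s'$ is near both points. We pass from $\PP(s)$ to $\PP(s')$ in three steps, using the convexity of $W_q^q$ in each.

First, replacing the paths $\gamma_{jk}^s$ by $\gamma_{jk}^{s'}$ moves the mixture by at most $\hL|s-s'|$. Second, we replace $w_k(s)$ by $w_k(s')$. For fixed $j$ the paths $\gamma_{jk}^{s'}$ have a common starting point. By Lemma~\ref{lem_star}, this step moves the mixture by at most
\[
144\,q\varepsilon\,\eta^{1/q-1}\,\frac\beta\delta\,|s-s'|=144\,q\beta\Lambda\,\eta^{-1/\theta}|s-s'| .
\]
Third, we replace $w_j(s)$ by $w_j(s')$. The same bound applies after reversing the paths. Adding the three bounds gives the Lipschitz estimate for $|s-s'|\le\delta$. It extends to all $s,s'$ because $S$ is convex.

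If $w_0(s)=0$, then only paths with $j,k\ne0$ occur, so $\PP(s)(\Gamma)=1$. By Lemma~\ref{lem_basic}(i), their endpoints satisfy
\[
D(s,\nu_j)\le D(s_j,\nu_j)+5\delta(L_r+K\Lambda)\le33\eta K\varepsilon .
\]
The interior points of the paths have total weight $\eta$ and satisfy $D\le2K\varepsilon$. Since $D(s,\cdot)$ is affine, the claim follows.
\end{proof}

We turn to the tools for the lower bounds. Let $\mathbb B_\rho$ be the closed ball of radius $\rho$ about the origin of $\R^n$. Let $\mu_\rho$ and $\sigma_\rho$ be the uniform distributions on $\mathbb B_\rho$ and on its boundary. Bounding a correlation by a divergence, as in the next lemma, is in the spirit of the tracing arguments of differential privacy \cite{dssuv}.

\begin{lem}\label{lem_div}
Let $U\subset\R^n$ be a finite set of unit vectors, and let $\phi_v:\mathbb B_\rho\to\R$, $v\in U$, be Lipschitz. Then
\[
\int\sum_{v\in U}\phi_v(b)\langle v,b/\rho\rangle\,\sigma_\rho(\mathrm db)\le\frac{2\rho}{\sqrt n}\int\sup_{\|\xi\|=1}\sum_{v\in U}|\partial_\xi\phi_v(b)|\,\mu_\rho(\mathrm db).
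\]
\end{lem}

\begin{proof}
By the divergence theorem for the vector field $\sum_v\phi_vv$, the left-hand side equals
\[
\frac\rho n\int\sum_v\langle\nabla\phi_v,v\rangle\D\mu_\rho .
\]
With a standard Gaussian vector $G$, we have almost everywhere
\[
\sum_v\|\nabla\phi_v\|=\sqrt{\pi/2}\;\E\sum_v|\langle\nabla\phi_v,G\rangle|\le2\sqrt n\sup_{\|\xi\|=1}\sum_v|\partial_\xi\phi_v| .\qedhere
\]
\end{proof}

For a finite set $U\subset\R^n$ of unit vectors, define
\begin{equation}\label{eq_T}
N(b):=\max_{v\in U}\langle v,b\rangle,\qquad T(b,y):=\min\{1,\,N(b+y)-N(b)\}\le\min\{1,\|y\|\}.
\end{equation}
A family $(\nu_b)_{b\in\mathbb B_\rho}$ in $\Mq(\R^n)$ is a \emph{response} if $b\mapsto\nu_b$ is $2L$-Lipschitz for $W_q$ and $\int\|y\|\,\nu_b(\mathrm dy)\le1$ for all $b$. Its \emph{gain} is $t(b):=\int T(b,y)\,\nu_b(\mathrm dy)\le1$.

\begin{lem}\label{lem_onestep}
Let $L>0$.
\begin{itemize}
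\item[(i)] For every $n\in\N$ there are $U$ and $\rho$ such that $N\ge0$ and every response satisfies
\[
\int t\D\Big(\frac{\mu_\rho+\sigma_\rho}2\Big)\le1-10^{-7}\min\{1,(\sqrt n/L)^\theta\}.
\]
\item[(ii)] For every $\tau\in(0,1)$ and all sufficiently large $n$ there are $U$ and $\rho$ such that $N\ge0$ and every response satisfies $\int t\D\sigma_\rho\le2\tau$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $U$ be a maximal $\frac12$-separated subset of the unit sphere. Then $N(b)\ge\frac78\|b\|$. Put
\[
\rho:=10^{-3}\min\{1,(\sqrt n/L)^\theta\},\qquad e(b):=1-t(b)\ge0 .
\]
Suppose that the assertion fails for some response. Then
\begin{equation}\label{eq_small}
\int e\D\mu_\rho\le\rho/2000\qquad\text{and}\qquad\int e\D\sigma_\rho\le\rho/2000 .
\end{equation}
Let $\Delta(b,y):=(1-T(b,y))+(\|y\|-T(b,y))$. Both summands are nonnegative, and $\int\Delta(b,\cdot)\D\nu_b\le2e(b)$. If $v\in U$ attains $N(b+y)$, then $T(b,y)\le\langle v,y\rangle-(N(b)-\langle v,b\rangle)$. Consequently,
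\begin{equation}\label{eq_close}
N(b)-\langle v,b\rangle\le\Delta,\qquad\|y-v\|^2=(\|y\|-1)^2+2(\|y\|-\langle v,y\rangle)\le\Delta^2+2\Delta .
\end{equation}
Let $O:=\{y:\dist(y,U)>1/16\}$. By \eqref{eq_close}, $\Delta>10^{-3}$ on $O$. Markov's inequality and \eqref{eq_small} give
\begin{equation}\label{eq_transit}
\int\nu_b(O)\,\mu_\rho(\mathrm db)\le\rho .
\end{equation}
Set $f_v(y):=\min\{1,(2-8\|y-v\|)_+\}$ and $\phi_v(b):=\int f_v\D\nu_b$. The functions $f_v$ are $8$-Lipschitz, and at most one of them is positive at any point.

We first bound the left-hand side in Lemma~\ref{lem_div} from below. Let $\|b\|=\rho$. The sum $\sum_vf_v(y)\langle v,b/\rho\rangle$ is always at least $-1$. By \eqref{eq_close}, it is at least $3/4$ if $\Delta(b,y)\le\rho/8$. The latter fails with $\nu_b$-probability at most $16e(b)/\rho$. Thus
\begin{equation}\label{eq_flux}
\int\sum_v\phi_v(b)\langle v,b/\rho\rangle\,\sigma_\rho(\mathrm db)\ge\frac34-\frac{28}\rho\int e\D\sigma_\rho\ge\frac12 .
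\end{equation}

We now bound the right-hand side from above. The sum $\sum_v|f_v(y)-f_v(y')|$ is at most $16\|y-y'\|$. It vanishes if $y\notin O$ and $\|y-y'\|\le1/16$. For an optimal coupling $(Y,Y')$ of $\nu_b$ and $\nu_{b'}$, H\"older's inequality yields
\[
\sum_v|\phi_v(b)-\phi_v(b')|\le32L\|b-b'\|\Big(\nu_b(O)+\operatorname{Prob}\big(\|Y-Y'\|>1/16\big)\Big)^{1-1/q},
\]
where the last factor is read as $1$ if $q=1$. Letting $b'\to b$, we obtain
\[
\sum_v|\partial_\xi\phi_v(b)|\le32L\,\nu_b(O)^{1-1/q}
\]
for all unit vectors $\xi$, wherever the $\phi_v$ are differentiable. Now \eqref{eq_flux}, Lemma~\ref{lem_div}, Jensen's inequality and \eqref{eq_transit} give
\[
\frac12\le\frac{64L}{\sqrt n}\,\rho^{2-1/q}\le64\cdot10^{-3},
\]
since $2-1/q=1/\theta\ge1$. This is a contradiction.

(ii) Let $U$ be a maximal set of unit vectors with pairwise inner products at most $\tau^2/2$. It is finite, and $N(b)\ge\tau^2\|b\|/2$ by maximality. Put $\rho:=8/\tau^3$ and $f_v(y):=(\langle v,y\rangle-\tau\|y\|)_+$.

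We count the positive $f_v(y)$ as in the Johnson bound of coding theory. If there are $k\geq 1$ of them, then the sum of the corresponding vectors has norm at least $k\tau$ and at most $(k+k^2\tau^2/2)^{1/2}$. So $k\le2/\tau^2$. It follows that
\[
\sum_vf_v(y)\le2\tau^{-2}\|y\|,\qquad\sum_v|f_v(y)-f_v(y')|\le8\tau^{-2}\|y-y'\| .
\]
Hence the functions $\phi_v(b):=\langle v,b/\rho\rangle_+\int f_v\D\nu_b$ satisfy $\sum_v|\partial_\xi\phi_v|\le(16L+1)\tau^{-2}$ for unit vectors $\xi$.

Let $\|b\|=\rho$ and $\|y\|\le1/\tau$, and let $v$ attain $N(b+y)$. Then
\[
\langle v,b\rangle\ge N(b)-2\|y\|\ge\tau^2\rho/4,\qquad T(b,y)\le\langle v,y\rangle\le\tau\|y\|+f_v(y).
\]
If $\|y\|>1/\tau$, then $T(b,y)\le1\le\tau\|y\|$. In both cases,
\[
T(b,y)\le\tau\|y\|+16\tau^{-4}\sum_vf_v(y)\langle v,b/\rho\rangle_+^2 .
\]
Integrating and applying Lemma~\ref{lem_div} gives
\[
\int t\D\sigma_\rho\le\tau+32\rho(16L+1)\tau^{-6}/\sqrt n .
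\]
This is at most $2\tau$ for large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_upper}}

By Lemma~\ref{lem_basic}, the kernel $\hP\in\KL$ gives the bound $B$ in all three parts. It remains to prove the second bound in each minimum. Once $\eta$ is chosen, we use $\delta$, $Z$ and $\Gamma$ as fixed in and after \eqref{eq_scales}.

\begin{itemize}
\item[(i)] Let $\beta:=1440\sqrt m$ and $\eta:=(289\,q\beta\Lambda/L)^\theta$. It suffices to show $V_L(x_0)-V(x_0)\le35\eta B$. If $\eta>1/25$, this follows from the bound $B$. So let $\eta\le1/25$.

Take $\psi_z$ and $\chi$ from Lemma~\ref{lem_graph}, and $e_i$ and $p_i$ from Lemma~\ref{lem_partition} with $E=A$. We use the points $s_{(z,i)}:=(z,e_i)$ and the weights
\[
\widetilde w_0(x,a):=1-\chi(x),\qquad\widetilde w_{(z,i)}(x,a):=\psi_z(x)\,p_i(a).
\]
If $\widetilde w_{(z,i)}(s)>0$, then $|s-s_{(z,i)}|\le2\delta+3\delta$. As a map into $\ell^q$, the vector $\widetilde w$ is $(360/\delta)$-Lipschitz in $x$ and $(12\sqrt m/\delta)$-Lipschitz in $a$. Moreover, $\|\widetilde w\|_q\ge\max\{1-\chi,\chi\}\ge1/2$. Normalization therefore increases the Lipschitz constant by a factor of at most $4$, and $w:=\widetilde w/\|\widetilde w\|_q$ is $(\beta/\delta)$-Lipschitz.

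By the choice of $\eta$, the kernel of Lemma~\ref{lem_glue} belongs to $\KL$. Since $w_0=0$ on $\Gamma\times A$, Lemma~\ref{lem_basic}(ii) applies with $E=\Gamma$ and $\kappa=35\eta K\varepsilon$. As $x_0\in\Gamma$, the claim follows.

\item[(ii)] Let $\beta:=6\sqrt{d+m}$ and define $\eta$ from $\beta$ as in (i). Again we may assume $\eta\le1/25$. Apply Lemma~\ref{lem_partition} to $E=S\subseteq\R^{d+m}$, and put $s_i:=e_i$, $w_i:=p_i$ and $w_0:=0$. Since $\|s\|\le|s|\le\sqrt2\|s\|$, the hypotheses of Lemma~\ref{lem_glue} hold. Lemma~\ref{lem_basic}(ii) with $E=\X$ gives $V^\PP-V\le35\eta B$ everywhere.

\item[(iii)] Let $\eta:=5\Lambda/L$. We show $V^{\rm st}_L(x_0)-V(x_0)\le25\eta B$, and may assume $\eta\le1/25$. Fix a stationary policy $\ab=(a,a,\dots)$. Enumerate $Z$ as $(z_j)_{j\in I}$ and apply Lemma~\ref{lem_paths} to the $\delta$-separated points $s_j:=(z_j,a(z_j))$. Define
\[
\PP(s):=\begin{cases}\gamma_{0j}^s\big(1-2|s-s_j|/\delta\big)&\text{if }|s-s_j|<\delta/2\text{ for some }j\in I,\\ \hP(s)&\text{otherwise.}\end{cases}
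\]
The balls in this definition are disjoint, and the two formulas agree on their boundaries. Every segment in $S$ meets finitely many of them. Hence $\PP$ is Lipschitz with constant $\hL+4\varepsilon/\delta\le5\Lambda/\eta=L$, and $\PP\in\KL$. Since $\PP(s_j)=\nu_j$, Lemma~\ref{lem_basic}(ii) with $E=Z$ gives $J(x_0,\ab,\PP)\le V(x_0)+23\eta B$.\qed
\end{itemize}

\subsection{Proof of Theorem~\ref{thm_lower}}

Dividing states and actions by $\varepsilon$, and rewards by $L_r\varepsilon$, does not change the Lipschitz constants of kernels. We may thus assume $\varepsilon=L_r=1$. We take $c:=10^{-7}$.

\begin{itemize}
\item[(i)] Take $U$ and $\rho$ from Lemma~\ref{lem_onestep}(i) with $n=m$. With $T$ from \eqref{eq_T}, put
\[
A:=\mathbb B_{2\rho},\qquad r(x,a,y):=-T(a/2,y).
\]
The function $T$ is $2$-Lipschitz in $b$ and $1$-Lipschitz in $y$, so $r$ is $1$-Lipschitz. Since $N\ge0$, we have $-1\le r\le\rho$. Moreover, $T(b,0)=0$, and $T(b,v)=1$ if $v\in U$ attains $N(b)$. Therefore
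\begin{equation}\label{eq_values}
V^{\hP}\equiv0,\qquad V\equiv-\frac1{1-\alpha}.
\end{equation}
For every $\PP\in\KL$ and every state $x$, the family $\nu_b:=\PP(x,2b)$ is a response. Let the agent play $a=2b$, with $b$ drawn from $(\mu_\rho+\sigma_\rho)/2$. Her expected reward in one period, given the state, is then at least
\[
r_*:=-1+c\min\{1,(\sqrt m/L)^\theta\}.
\]
Drawing independently in each period secures $r_*/(1-\alpha)$. Since a maximum is at least an average, the Bellman equation also gives $V^\PP\ge r_*+\alpha\inf V^\PP$. Hence $V_L\ge r_*/(1-\alpha)$.

\item[(ii)] Take $U$ and $\rho$ from Lemma~\ref{lem_onestep}(i) with $n=d$. Put $r(x,0,y):=-T(\Pi(x/2),y)$, where $\Pi$ is the metric projection onto $\mathbb B_\rho$. As before, $r$ is bounded and $1$-Lipschitz, and \eqref{eq_values} holds. For $\PP\in\KL$, the family $\nu_b:=\PP(2b,0)$ is a response. Since $V^\PP\ge V$, we have
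\[
V^\PP(2b)-V(2b)\ge1-t(b),\qquad b\in\mathbb B_\rho .
\]
By Lemma~\ref{lem_onestep}(i), the supremum over $b$ is at least $c\min\{1,(\sqrt d/L)^\theta\}$.

\item[(iii)] Let $h:=\frac18\min\{1,1/L\}$ and $(y_0,y_1,y_2,y_3):=(h,1,-h,-1)$, with indices taken modulo $4$. Put
\[
r(x,0,y):=\min\Big\{h,\ \min_i\big(|x-y_i|+|y-y_{i+1}|\big)\Big\}\ge0 .
\]
The unrestricted adversary can follow the cycle $(y_i)$, so $V(y_0)=0$. The intervals $I_i:=(y_i-h,y_i+h)$ are disjoint, and any transition with reward less than $h$ leads from some $I_i$ to $I_{i+1}$.

Let $\PP\in\KL$, $f(y):=\min\{1,(y+\frac12)_+\}$ and $p:=\int f\D\PP(0,0)$. The function $f$ is $1$-Lipschitz, equals $1$ on $I_1$ and vanishes on $I_3$. Since $2Lh\le1/4$,
\[
\PP(x,0)(I_1)\le p+\tfrac14\quad(x\in I_0),\qquad\PP(x,0)(I_3)\le1-p+\tfrac14\quad(x\in I_2).
\]
One of these bounds is at most $3/4$. Four consecutive transitions with rewards less than $h$ must include both moves, at times determined by the first state. So from any state, with probability at least $1/4$, one of the next four rewards equals $h$. Therefore
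\[
V^\PP(y_0)\ge\frac{\alpha^3h}{4(1-\alpha^4)}\ge\frac{\alpha^3h}{16(1-\alpha)} .
\]
Since $A$ is a singleton, $V_L^{\rm st}=V_L$, and the claim follows.

\item[(iv)] Repeat the proof of (i), with $U$ and $\rho$ from Lemma~\ref{lem_onestep}(ii) applied to $\tau/2$, and with $b$ drawn from $\sigma_\rho$. Then \eqref{eq_values} holds, and one may take $r_*=-\tau$.\qed
\end{itemize}

\end{document}
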